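# Space Complexity of Estimation of Distribution Algorithms under a Change of Encoding

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gao and Culberson showed that exact factorizations and Bayesian networks for an additive fitness function need space exponential in its treewidth $\omega$. We ask how much of this cost can be removed by encoding the solutions differently, assuming that the entries of the local fitness tables are independent with bounded densities. For exact models and $\omega\ge1$, almost surely none of it can. Under every encoding that reaches all solutions, however redundant, a Bayesian network for the Boltzmann distribution of the encoded function has a table with at least $2^{\omega+1}$ entries. The identity encoding attains this bound.

We then study bijective encodings and tree-decomposition factorizations with total variation error $\epsilon$, for functions of $n$ variables with $O(n)$ local functions of bounded order and treewidth $\Omega(n)$. For $2^{-o(n)}\le\epsilon\le1/2$, the amount of information about the tables that an encoding must carry to make the space subexponential is $\Theta(n\log(n/\epsilon))$ bits. For $\epsilon\le2^{-Cn}$ with a suitable constant $C$, with high probability no bijection lowers the width at all.

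**Keywords**

Estimation of distribution algorithms, space complexity, genotype-phenotype maps, additive fitness functions, Bayesian networks, treewidth.

## 1 Introduction

An *estimation of distribution algorithm* (EDA) searches for good solutions by storing a probability distribution, sampling it, and revising it. The *factorized distribution algorithm* (FDA) stores marginal tables arranged on a tree decomposition (Mühlenbein et al., 1999). A *Bayesian network-based algorithm* (BNA) stores conditional tables. Gao and Culberson (2005) showed that the exact versions of both need space exponential in the treewidth of the fitness function, and that sparse random additive functions can have linear treewidth.

Their analysis takes the variables of the problem as given. The designer of an evolutionary algorithm, however, also chooses the map from the strings handled by the algorithm (genotypes) to the solutions of the problem (phenotypes). A good map can turn a function of linear treewidth into one with no interactions. The exponential bound might therefore reflect only a poor choice of encoding.

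We determine how far a change of encoding can improve the bound when the table entries are independent with bounded densities. For exact models, no surjective encoding saves even one parent (Theorem 4.2). For factorizations under bijective encodings, this remains true when an exponentially small error is allowed (Theorem 4.3). At larger errors, an encoding that stores rounded fitness tables does give a small factorization (Theorem 4.1). For sparse functions of linear treewidth, the number of bits it stores is optimal up to a constant factor, even at error $1/2$ (Theorem 4.4).

Section 2 reviews earlier work. Section 3 defines the random functions, the encodings, and the models. Section 4 contains the results and proofs, and Section 5 discusses their scope.

## 2 Estimation of Distribution Algorithms and Encodings

Later work has lowered the density at which random interaction graphs are known to have linear treewidth (Gao, 2012; Lee et al., 2012). These results keep the original variables. Changes of variables have been studied in three settings.

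1. *Evolutionary computation.* Liepins and Vose (1990) observed that a suitable representation can make a hard function easy. Toussaint (2005) and Cucci et al. (2012) proposed EDAs that learn an encoding so that a simple model suffices.

2. *Source coding.* Painsky et al. (2016) look for bijections of $\{0,1\}^n$ that make the coordinates nearly independent. They analyze the bijection that sorts strings by probability, and they give a distribution whose total correlation is $\Theta(n)$ under every bijection. That lower bound concerns product distributions, which have width zero.

3. *Physics.* Linear changes of variables over $\mathbb F_2$ can alter the order of the interactions in a spin model (Beretta et al., 2017). Cotler et al. (2017) prove that a generic local quantum Hamiltonian has a unique local description within its class, provided that one member of the class does. They note that approximate versions of such statements are harder.

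We know of no earlier lower bound that recovers the treewidth across all encodings, or that measures the information an encoding needs in order to avoid it. Borrowed techniques are credited where they are used.

## 3 Additive Functions, Brambles, and Graphical Models of Encoded Distributions

### 3.1 Additive Functions with Random Tables

Let $X=\{0,1\}^n$, and let $\mathcal C$ be a list of $m\ge1$ nonempty subsets of $[n]=\{1,\dots,n\}$, each of size at most $k$. An *additive function* on $\mathcal C$ is
$$f(x)=\sum_{c\in\mathcal C}\theta_{c,x_c}=\langle\theta,T(x)\rangle .$$
Here $\theta\in[0,1]^M$, with $M\le2^km$, lists the entries of the local tables. The vector $T(x)$ has one block $T_c(x)$ for each $c$, namely the unit vector that indicates $x_c$. Thus $\|T(x)\|^2=m$ in the Euclidean norm.

**Definition 3.1.** *The function $f$ has* random tables *if the entries of $\theta$ are independent, with densities on $[0,1]$ bounded by a constant $\Lambda$. It is* generic *if the numbers $e^{\theta_{c,a}}$ are algebraically independent over $\mathbb Q$.*

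Random tables are generic almost surely, since there are countably many nonzero rational polynomials and each vanishes on a null set. The list $\mathcal C$ is arbitrary and fixed unless stated otherwise. In the *pure random model* $\mathcal F(n,m,k)$, it consists of $m$ distinct $k$-sets chosen uniformly, independently of $\theta$.

### 3.2 Treewidth and Brambles

The *interaction graph* $G_f$ joins two variables if some $c\in\mathcal C$ contains both. A *tree decomposition* of a graph is a tree of vertex sets, called bags, such that every edge lies in a bag and the bags containing any vertex form a nonempty subtree. Its width is the largest bag size minus one. The *treewidth* $\omega(f)$ is the least width of a tree decomposition of $G_f$.

**Definition 3.2.** *A* bramble *is a family of nonempty connected vertex sets in which the union of any two members is connected. A* cover *of the bramble is a vertex set that meets every member.*

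**Theorem 3.1** (Seymour and Thomas, 1993). *A graph of treewidth $\omega$ has a bramble all of whose covers have at least $\omega+1$ vertices.*

### 3.3 Encodings and Graphical Models

**Definition 3.3.** *An* encoding *is a map $\phi:Y\to X$, where $Y=\Sigma_1\times\dots\times\Sigma_N$ is a product of finite nonempty alphabets. Its* coverage *is $\rho=|\phi(Y)|/2^n$. We call it* bijective *if $Y=\{0,1\}^n$ and $\phi$ is a bijection.*

An EDA that uses $\phi$ sees the fitness function $f\circ\phi$, whose Boltzmann distribution is
$$p_f^\phi(y)\propto\exp f(\phi(y)).$$
For the identity encoding we write $p_f$. Distances between distributions are total variation distances.

A *Bayesian network* writes a distribution as $\prod_jp_j(y_j\mid y_{Pa(j)})$ along a directed acyclic graph. The table of node $j$ has one entry for each value of $(y_j,y_{Pa(j)})$.

A distribution has a *factorization of width $w$* if it is a product of nonnegative functions of the bags of a width-$w$ tree decomposition on its coordinates. This is equivalent to the FDA formula, in which bag marginals are divided by separator marginals. Such a distribution also has a Bayesian network in which each node lies in a common bag with all its parents (Lauritzen, 1996). In particular, $p_f$ has a network whose tables have at most $2^{\omega(f)+1}$ entries.

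**Example 3.1.** Take a cubic expander, with one variable for each vertex and each edge, and let
$$f(x)=\sum_{e=uv}\theta_e\,(x_u\oplus x_v\oplus x_e).$$
The graph $G_f$ contains the expander, so $\omega(f)=\Omega(n)$. In the variables $y_v=x_v$ and $y_e=x_u\oplus x_v\oplus x_e$, the function is $\sum_e\theta_ey_e$, and its Boltzmann distribution has width zero. A lower bound across encodings therefore needs an assumption on the tables.

The next definition measures how much an encoding knows about the tables.

**Definition 3.4.** *An* $L$-bit scheme *is a family of at most $2^L$ bijective encodings. The family may depend on $\mathcal C$ and $\epsilon$ in any way, but not on $\theta$. It* achieves width $w$ with error $\epsilon$ *for $\theta$ if, for some member $\phi$, the distribution $p_f^\phi$ is within $\epsilon$ of a distribution with a factorization of width at most $w$.*

Both the member and the factorization may be chosen after seeing $\theta$. There is no charge for describing the family or for computing $\phi$.

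## 4 Space Complexity of EDAs under Encodings

We begin with the upper bound. It combines the sorting map of Painsky et al. (2016) with the geometric histogram of Birgé (1987).

**Theorem 4.1.** *For every $\mathcal C$ and $0<\epsilon\le1/2$, there is a scheme with $L\le M\log_2(2m/\epsilon+1)$ that achieves width $3\lceil\log_2(2(n+1)/\epsilon)\rceil$ with error $\epsilon$ for every $\theta\in[0,1]^M$. The factorization has $O(n^4/\epsilon^3)$ entries.*

*Proof.* Round the entries of $\theta$ down to multiples of $\epsilon/(2m)$, obtaining a function $\tilde f$. There are at most $(2m/\epsilon+1)^M$ outcomes. Since $0\le f-\tilde f\le\epsilon/2$, the distributions $p_f$ and $p_{\tilde f}$ are within $\epsilon/2$.

Read a genotype as a binary integer, with its most significant bit first, and let $\phi$ list $X$ in nonincreasing order of $\tilde f$. Then $p=p_{\tilde f}^\phi$ is nonincreasing. Put $t=\lceil\log_2(2(n+1)/\epsilon)\rceil$.

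Define $p'$ by generating bits from left to right. If the current prefix has value less than $2^t$, use the conditional distribution of $p$. Otherwise use a fair coin. Then $p'$ agrees with $p$ below $2^{t+1}$. For $i>t$, it averages $p$ over consecutive intervals of length $2^{i-t}$ in $[2^i,2^{i+1})$. By monotonicity, the sum of $|p-p'|$ over this range is at most
$$2^{i-t}p(2^i)\le2^{1-t}\,p\big([2^{i-1},2^i)\big).$$
Summing over $i$ shows that $p'$ is within $2^{-t}$ of $p$.

Define $q$ by the same rule, applied after replacing all but the last $3t$ bits of the prefix by zeros. It is a Markov chain of order $3t$, so it has a factorization of width at most $3t$. The two rules differ only if a one precedes the last $3t$ bits and the first $2t$ of those bits are zeros. Under $p'$, at least $t$ of these zeros come from fair coins. Coupling the two processes shows that $q$ is within $n2^{-t}$ of $p'$. The total error is at most $\epsilon/2+(n+1)2^{-t}\le\epsilon$. □

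### Exact and nearly exact models

For exact models, encodings give no saving.

**Theorem 4.2.** *Let $f$ be generic with $\omega=\omega(f)\ge1$, and let $\phi$ be any encoding, with coverage $\rho$. Then every Bayesian network for $p_f^\phi$*

1. *contains at least $\rho\,2^{\omega+1}$ distinct numbers in its tables, and*
2. *has a single table with at least $\rho\,2^{\omega+1}$ entries.*

*In particular, if $\phi:\{0,1\}^N\to X$ is surjective, then every network for $p_f^\phi$ has a node with at least $\omega$ parents, and every factorization of $p_f^\phi$ has width at least $\omega$. The identity encoding attains both bounds.*

The encoding may depend on $f$, and $N$ is unrestricted. Part 1 also limits what can be saved by sharing entries, as decision graphs do (Chickering et al., 1997).

We show that every genotype uses one number that serves only a small subcube of $X$. Komarath et al. (2020) count in a similar way for the gates of monotone circuits. Conditional probabilities involve division, so we extract the subcube by factoring polynomials.

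We may assume that $\rho\,2^{\omega+1}>1$. Number the genotype coordinates in a topological order of the network, and fix a bramble of $G_f$ as in Theorem 3.1. Since $\omega\ge1$, no member contains an isolated vertex of $G_f$.

For a prefix $u=(y_1,\dots,y_j)$, let $u^-$ be $u$ without its last symbol. Let $X_u$ be the set of phenotypes of the genotypes that extend $u$, and let $F_u\subseteq[n]$ be the set of variables that are constant on $X_u$. With one indeterminate $z_{c,a}$ for each entry of $\theta$, put
$$Z_u=\sum_{y\text{ extends }u}\ \prod_{c\in\mathcal C}z_{c,\phi(y)_c},\qquad R_u=Z_u/Z_{u^-}.$$
Call $u$ *critical* if $F_u$ covers the bramble and $F_{u^-}$ does not.

**Lemma 4.1.** *Let $u$ be critical. Every prefix $v$ with $R_v=R_u$ is critical, and the sets $X_v$ for all such $v$ lie in one subcube of codimension at least $\omega+1$.*

*Proof.* Write $R_u=P/Q$ with $P,Q\in\mathbb Q[z]$ coprime. If $R_v=R_u$, unique factorization gives a polynomial $H_v$ with
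$$Z_v=H_vP,\qquad Z_{v^-}=H_vQ.$$
For each $c$, both products are homogeneous of degree one in the indeterminates of $c$. Factors of a homogeneous polynomial are homogeneous. Hence there is a sublist $\mathcal D$, determined by $Q$, such that $P$ and $Q$ have degree one for each $c\in\mathcal D$ and degree zero for the others. The degrees of $H_v$ are complementary.

Let $U$ be the union of the sets in $\mathcal D$, and let $U'$ be the union of the remaining sets. The factors use disjoint indeterminates, so no terms cancel in either product. The monomials of $Z_v$ record the members of $X_v$, and likewise for $v^-$. This has three consequences.

(i) The projections of $X_v$ and $X_{v^-}$ onto $U$ are given by the monomials of $P$ and $Q$, respectively. They do not depend on $v$.

(ii) The sets $X_v$ and $X_{v^-}$ have the same projection onto $U'$, given by the monomials of $H_v$.

(iii) We have $U\cap U'\subseteq F_{v^-}$, because every monomial of $Q$ must agree on $U\cap U'$ with a fixed monomial of $H_v$.

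Choose a member $B_0$ of the bramble that avoids $F_{u^-}$. It contains some $i\in F_u$. By (ii), $i\notin U'$, so $i\in U\setminus U'$. By (iii), $B_0$ avoids $U\cap U'$.

Let $B$ be any member that avoids $U\cap U'$. The connected set $B\cup B_0$ contains $i$ and avoids $U\cap U'$. No edge joins $U\setminus U'$ to a vertex outside $U$, so $B\cup B_0\subseteq U$. Thus every member either meets $U\cap U'\subseteq F_u$, or lies in $U$ and meets $F_u$ there. It follows that $F_u\cap U$ is a cover, and so it has at least $\omega+1$ elements.

By (i), these variables have the same constant values on every $X_v$. Also by (i), $F_{v^-}$ avoids $B_0\subseteq U$. Hence $v$ is critical. □

*Proof of Theorem 4.2.* The sets $F_u$ increase along the prefixes of a genotype and end at $[n]$. The set for the empty prefix is not a cover, because $\rho>2^{-\omega-1}$. So each genotype has exactly one critical prefix.

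Since $p_f^\phi$ is positive, the table entry used at a prefix $u$ is $R_u$ evaluated at $z=e^\theta$. By genericity, equal entries come from equal rational functions. Call an entry critical if its value is used at some critical prefix, and let $\chi$ be the number of distinct values of critical entries. Lemma 4.1 covers $\phi(Y)$ by $\chi$ subcubes of codimension at least $\omega+1$. Therefore $\chi\ge\rho\,2^{\omega+1}$, which proves part 1.

Lemma 4.1 also shows that each genotype uses exactly one critical entry. Let $\tau$ be the size of the largest table. A uniformly random genotype uses any given entry with probability at least $1/\tau$. Summing over the critical entries gives $1\ge\chi/\tau$, which proves part 2. The remaining claims follow from Section 3.3. □

For factorizations, the bound survives an exponentially small error.

**Theorem 4.3.** *Let $f$ have random tables. With probability at least $1-2\Lambda2^{-n}$, the following holds for all bijective encodings $\phi$ simultaneously: no distribution within $2^{-6n-4}e^{-m}$ of $p_f^\phi$ has a factorization of width less than $\omega(f)$.*

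*Proof.* Assume $\omega(f)\ge1$. There are at most $2^{4n}$ vectors of the form
$$\Delta=T(x^1)-T(x^2)-T(x^3)+T(x^4).$$
They have integer coordinates, so a nonzero one satisfies $|\langle\theta,\Delta\rangle|\le2^{-5n}$ with probability at most $2\Lambda2^{-5n}$. With the stated probability, no nonzero $\Delta$ does so and $f$ is generic.

Let $q$ be a factorized distribution within the stated distance of $p=p_f^\phi$. Since $p\ge2^{-n}e^{-m}$ everywhere, we have $|\ln(q/p)|\le2^{-5n-3}$.

If genotype coordinates $i$ and $j$ share no bag, every mixed second difference of $\ln q$ in these coordinates is zero. The corresponding difference of $f\circ\phi$ has the form $\langle\theta,\Delta\rangle$ and has absolute value at most $2^{-5n-1}$. It must therefore be zero as well.

Consequently, any two variables in a monomial of the multilinear expansion of $f\circ\phi$ share a bag. Pairwise intersecting subtrees of a tree have a common node, so each monomial lies in a bag. Thus $p$ factorizes over the same decomposition as $q$, and Theorem 4.2 applies. □

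### Approximate factorizations

For fixed $k$ and $m=O(n)$, Theorem 4.1 uses $O(n\log(n/\epsilon))$ bits. We now prove the matching lower bound.

**Theorem 4.4.** *Fix $k,\Lambda,\alpha>0$ and $0<\gamma\le1$. There are $\delta>0$ and $n_0$ with the following property. Let $f$ have random tables, with $n\ge n_0$, $m\le\alpha n$ and $\omega(f)\ge\gamma n$, and let $0<\epsilon\le1/2$. Then any scheme with*
$$L\le\delta n\log_2(n/\epsilon)$$
*achieves width $\delta n$ with error $\epsilon$ with probability at most $(\epsilon/n)^{\delta n}$.*

By a union bound, it suffices to prove the bound $(\epsilon/n)^{2\delta n}$ for one bijective encoding $\phi$. Fix it, write $p=p_f^\phi$, and write $T(y)$ for $T(\phi(y))$.

The plan is as follows. A narrow factorization makes several blocks of the genotype nearly independent. Recombining $O(\sqrt n)$ samples then gives $\Omega(n)$ well-separated linear constraints on $\theta$, each accurate to $O(\epsilon)$. So few samples cannot locate a random $\theta$ that precisely.

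Define the constants
$$D=\lceil4k\alpha/\gamma\rceil,\qquad\mu=\tfrac\gamma4\log_2(1+e^{-D}),\qquad K=\lceil8/\mu\rceil,\qquad h=\lceil12/\mu\rceil,$$
$$\delta_1=\frac{\mu}{5h^K},\qquad\kappa=\tfrac18e^{-8K(K+2)},$$
and define $\eta>0$ by $kKh^{2K}(12\eta)^2=\gamma/2$. Put $\sigma=16K(K+2)\epsilon$, so that $e^{-\sigma}/8\ge\kappa$. From now on $n$ is large. This requirement and all implied constants depend only on $k,\Lambda,\alpha,\gamma$.

**Definition 4.1.** *A* frame *is a partition $(S,A_1,\dots,A_K)$ of the genotype coordinates, with $|S|\le\mu n/8$ and $|A_j|\le2n/K$, together with a value $s\in\{0,1\}^S$. Empty parts are allowed.*

*Let $\bar p$ be $p$ conditioned on $\Omega=\{y:y_S=s\}$. Let $\nu=\nu_1\times\dots\times\nu_K$ be the product of its marginals on the blocks $A_j$, and put*
$$\Gamma=\{y\in\Omega:\ |\ln(\nu(y)/\bar p(y))|\le\sigma\}.$$
*The frame* fits $\theta$ *if $p(\Omega)\ge2^{-|S|}/8$ and $\nu(\Gamma)\ge\kappa$.*

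There are at most $(K+2)^n$ frames.

**Lemma 4.2.** *If $p$ is within $\epsilon$ of a distribution $q$ with a factorization of width $w$, and $K(w+1)\le\mu n/8$, then some frame fits $\theta$.*

*Proof.* Root the decomposition. While more than $n/K$ coordinates remain, take a lowest node whose subtree contains more than $n/K$ remaining coordinates. Add its bag to $S$ and discard the coordinates of that subtree. There are at most $K$ rounds, so $|S|\le K(w+1)$.

After $S$ is deleted, the graph joining coordinates that share a bag has components of size at most $n/K$. Put each component in turn into a currently smallest block $A_j$. Then $|A_j|\le2n/K$, and the blocks are independent under $q$ given $y_S$.

Put $t=8(K+2)\epsilon$. Let $J$ be one of the $K+2$ sets $[n]$, $S$, $S\cup A_1,\dots,S\cup A_K$. If the marginal probabilities $p(y_J)$ and $q(y_J)$ differ by a factor greater than $e^t$, then
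$$|p(y_J)-q(y_J)|\ge t\min\{p(y_J),q(y_J)\}.$$
Such genotypes have mass at most $2\epsilon/t$ under the measure $\min(p,q)$, whose total mass is at least $1/2$. Removing them for every $J$ leaves a set $\Gamma_0$ with $p(\Gamma_0)\ge1/4$.

For $y\in\Gamma_0$ and $s=y_S$,
$$\frac{\nu(y)}{\bar p(y)}=\frac{\prod_jp(y_{S\cup A_j})}{p(y_S)^{K-1}\,p(y)} .$$
The same expression with $q$ in place of $p$ equals one. It has $2K$ factors, so $|\ln(\nu(y)/\bar p(y))|\le2Kt=\sigma$.

The values $s$ with $p(y_S=s)<2^{-|S|}/8$ contribute less than $1/8$ to $p(\Gamma_0)$. So do the values with $p(\Gamma_0\mid y_S=s)<1/8$. Choose a value of neither kind. Then $\nu(\Gamma)\ge e^{-\sigma}/8\ge\kappa$. □

Given a block $j$, write a point of $\Omega$ as $(a,b)$, where $a$ is its value on $A_j$ and $b$ is its value on the other blocks. A *$j$-rectangle* consists of four points $(a,b)$, $(a,b')$, $(a',b)$, $(a',b')$. Its *defect* is
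$$T(a,b)-T(a,b')-T(a',b)+T(a',b').$$
Call a set *flat* if, for every $j$, all $j$-rectangles in it have defect of norm at most $12\eta\sqrt n$. The next lemma is where the treewidth enters.

**Lemma 4.3.** *If a frame fits $\theta$, then every flat set $E\subseteq\Gamma$ has $\nu(E)\le2^{-\delta_1n}$.*

*Proof.* At most $\gamma n/4$ phenotype variables lie in more than $D$ sets of $\mathcal C$. Under $p_f$, each other variable takes either value with probability at most $1/(1+e^{-D})$, whatever the remaining variables are. Hence $p_f(x_J=\xi)\le2^{-\mu n}$ for all $\xi$ whenever $|J|\ge\gamma n/2$. On $\Gamma$ we have $\nu\le8e^\sigma2^{|S|}p\le2^{\mu n/4}p$. Since $\phi$ is bijective,
$$\nu\{y\in\Gamma:\phi(y)_J=\xi\}\le2^{-3\mu n/4}\qquad\text{whenever }|J|\ge\gamma n/2.\tag{1}$$

Draw independent samples $y_j^1,\dots,y_j^h$ from each $\nu_j$. They define a *box* of points $(y_1^{i_1},\dots,y_K^{i_K})$ indexed by $[h]^K$. Applying Jensen's inequality once per block, as in Erdős (1964), gives
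$$\Pr\{\text{the box lies in }E\}\ge\nu(E)^{h^K}.\tag{2}$$

Suppose the box lies in $E$. It has at most $Kh^{2K}$ rectangles. Each defect is an integer vector, so it is nonzero for at most $(12\eta)^2n$ sets $c$. Let $V_0$ be the union of all the sets $c$ that arise in this way. By the choice of $\eta$, we have $|V_0|\le\gamma n/2$.

For any other $c$ and any $j$, the vector $T_c$ on the box is the sum of a function of $i_j$ and a function of the other indices. One of the two functions is constant. Otherwise some rectangle would have $T_c(a,b)$ different from both $T_c(a,b')$ and $T_c(a',b)$, and its defect would be positive in the coordinate where $T_c(a,b)$ equals one. Thus $x_c$ depends on at most one index.

Let $J_0$ be the set of phenotype variables that are constant on the box. Let $J_j\supseteq J_0$ be the set of those that are functions of $i_j$ alone. The star with center $V_0\cup J_0$ and leaves $V_0\cup J_j$ is a tree decomposition of $G_f$, apart from isolated vertices. Since $\omega(f)\ge\gamma n$, some $j\ge1$ has $|J_j|\ge\gamma n/2$.

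For this $j$, consider the $h$ points that use sample $1$ in block $j$ and sample $i$ in every other block, for $i\in[h]$. They lie in $\Gamma$, and their phenotypes agree on at least $\gamma n/2$ variables.

We bound the probability of this last event for a fixed $j$. First,
$$\Pr\{\nu_j(y_j^1)<2^{-\mu n/2}\}\le2^{2n/K-\mu n/2}\le2^{-\mu n/4}.$$
Given any other value of $y_j^1$, the $h$ points are independent. For fixed $(J,\xi)$, each lies in the set in (1) with conditional probability at most $2^{-\mu n/4}$. A union bound over $(J,\xi)$ gives $3^n2^{-h\mu n/4}\le2^{-n}$. Together with (2), this yields
$$\nu(E)^{h^K}\le K(2^{-\mu n/4}+2^{-n})\le2^{-\mu n/5}.\qquad\square$$

Put $\ell=\lceil\sqrt n\rceil$. A *$j$-grid* consists of independent samples $a_1,\dots,a_\ell$ from $\nu_j$ and $b_1,\dots,b_\ell$ from $\nu_{-j}=\prod_{i\ne j}\nu_i$. Its cell $(u,v)$ carries the vector $T_{uv}=T(a_u,b_v)$, and the cell is *good* if $(a_u,b_v)\in\Gamma$. A set of cells is *spread* if each of its vectors is at distance at least $\eta\sqrt n$ from the span of the others. Subsets of spread sets are spread.

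**Lemma 4.4.** *There is a constant $\delta_2>0$ such that the following holds with $r=\lceil\delta_2n\rceil$. If a frame fits $\theta$, then for some $j$ the $j$-grid contains a spread set of $r$ good cells with probability at least $\kappa/(4K)$.*

*Proof.* Suppose this fails for every $j$. We construct a flat set that contradicts Lemma 4.3.

Fix $j$. Call a cell *predictable* if its vector is within $\eta\sqrt n$ of a linear combination of the vectors of fewer than $r$ other cells, with coefficients in $[-1,1]$.

We use the maximum-volume argument familiar from barycentric spanners (Awerbuch and Kleinberg, 2008). Choose a set $I$ of good cells that maximizes
$$\operatorname{vol}(I)/(\eta\sqrt n)^{|I|}.$$
Here $\operatorname{vol}(I)$ is the $|I|$-dimensional volume of the parallelepiped of its vectors, and $\operatorname{vol}(\emptyset)=1$. Deleting a cell cannot increase the ratio, so $I$ is spread. Adding a cell cannot increase it, so the vector of every other good cell is within $\eta\sqrt n$ of its projection onto the span of $I$. Exchanging a cell cannot increase it, so the coefficients of that projection lie in $[-1,1]$.

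Thus a grid with no spread set of $r$ good cells has fewer than $r$ good cells that are not predictable. By symmetry of the rows and of the columns,
$$\Pr\{(1,1)\text{ is good and not predictable}\}\le\frac r{\ell^2}+\frac\kappa{4K}\le\frac\kappa{2K},$$
provided that $\delta_2\le\kappa/(8K)$. Fix $a_2,\dots,a_\ell,b_2,\dots,b_\ell$ so that this bound holds conditionally. The remaining pair $(a,b)=(a_1,b_1)$ has distribution $\nu$.

We color each $(a,b)$ for which the cell $(1,1)$ is predictable. Choose a predicting set $I'$ with coefficients $\lambda_{uv}$. Let $\Pi$ be the orthogonal projection onto the span of the vectors of $I'$ outside the first row and column. It depends only on $I'$. The color records three things:

- the set $I'$;
- a nearest point to $\Pi T(a,b)$ in a fixed smallest $\eta\sqrt n$-net of the ball of radius $\sqrt m$ in the range of $\Pi$;
- the coefficients in the first row and column, rounded to multiples of $1/n$.

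For a sufficiently small constant $\delta_2$, the number of colors is at most
$$(e\ell^2/r)^r\,(1+2\sqrt\alpha/\eta)^r\,(2n+1)^{2\ell}\le2^{\delta_1n/(2K)}.$$

The vector $T(a,b)$ is within $\eta\sqrt n$ of
$$\Pi T(a,b)+\sum_{(1,v)\in I'}\lambda_{1v}(1-\Pi)T(a,b_v)+\sum_{(u,1)\in I'}\lambda_{u1}(1-\Pi)T(a_u,b).$$
Replacing the first term by its net point costs at most $\eta\sqrt n$. Rounding the coefficients costs at most $2\ell\sqrt m/n\le\eta\sqrt n$. On one color class, $T(a,b)$ is therefore within $3\eta\sqrt n$ of a function of $a$ plus a function of $b$. Every $j$-rectangle of one color has defect of norm at most $12\eta\sqrt n$.

Now do this for every $j$. The points of $\Gamma$ that receive all $K$ colors have $\nu$-measure at least $\kappa/2$. Some combination of colors is shared by a subset of measure at least $(\kappa/2)2^{-\delta_1n/2}$. This subset is flat, contrary to Lemma 4.3. □

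*Proof of Theorem 4.4.* Fix a frame and a block $j$. Let $\Theta$ be the set of $\theta\in[0,1]^M$ for which the $j$-grid has a spread set of $r$ good cells with probability at least $\kappa/(4K)$. We bound $\Pr\{\theta\in\Theta\}$.

Draw $\theta$, and then draw a sequence $\mathbf y$ of $K\ell$ independent samples from
$$\bar p(y)=e^{\langle\theta,T(y)\rangle}/Z(\theta),\qquad Z(\theta)=\sum_{y\in\Omega}e^{\langle\theta,T(y)\rangle}.$$
Taking one prescribed block from each sample produces a $j$-grid. Every good cell satisfies
$$\big|\langle\theta,T_{uv}\rangle-\ln\big(Z(\theta)\nu_j(a_u)\big)-\ln\nu_{-j}(b_v)\big|\le\sigma .$$
Both logarithms have absolute value at most $K(m+n)$.

Let $\mathcal E(\mathbf y)$ be the set of vectors $\theta'\in\mathbb R^M$ for which there are a spread set $I$ of $r$ cells and numbers $g_u,g'_v\in\sigma\mathbb Z$, of absolute value at most $K(m+n)$, such that
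$$|\langle\theta',T_{uv}\rangle-g_u-g'_v|\le3\sigma\qquad\text{for all }(u,v)\in I.\tag{3}$$
This set depends only on $\mathbf y$. Rounding the two logarithms toward zero shows that
$$\frac\kappa{4K}\Pr\{\theta\in\Theta\}\le\Pr\{\theta\in\mathcal E(\mathbf y)\}.\tag{4}$$

Let $\psi$ be the standard Gaussian density on $\mathbb R^M$. The density of $\theta$ is at most $(\Lambda\sqrt{2\pi e})^M\psi=e^{O(n)}\psi$. For all $\theta\in\mathbb R^M$, put
$$\mathcal L_{\mathbf y}(\theta)=\psi(\theta)\prod_{y\text{ in }\mathbf y}\frac{e^{\langle\theta,T(y)\rangle}}{Z(\theta)},\qquad\text{so that}\qquad\sum_{\mathbf y}\int\mathcal L_{\mathbf y}=1.$$

Let $\zeta$ be a centered Gaussian vector whose coordinates are independent with variance $1/\ell$. Since $\|T(y)\|^2=m$, we have $\mathbb E Z(\theta+\zeta)=e^{m/(2\ell)}Z(\theta)$. Two applications of Jensen's inequality give
$$\ln\mathbb E\,\mathcal L_{\mathbf y}(\theta+\zeta)\ge\mathbb E\ln\mathcal L_{\mathbf y}(\theta+\zeta)\ge\ln\mathcal L_{\mathbf y}(\theta)-\frac M{2\ell}-\frac{Km}2 .$$
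It follows that
$$\begin{aligned}\Pr\{\theta\in\mathcal E(\mathbf y)\}&\le e^{O(n)}\sum_{\mathbf y}\int_{\mathcal E(\mathbf y)}\mathbb E\,\mathcal L_{\mathbf y}(\theta+\zeta)\,d\theta\\&=e^{O(n)}\sum_{\mathbf y}\int\mathcal L_{\mathbf y}(\theta')\,\Pr_\zeta\{\theta'-\zeta\in\mathcal E(\mathbf y)\}\,d\theta'.\end{aligned}\tag{5}$$

Fix $\mathbf y$, $\theta'$, a spread set $I$ of $r$ cells, and the numbers $g_u,g'_v$. Reveal the variables $\langle\zeta,T_{uv}\rangle$ for $(u,v)\in I$ one at a time. Given the earlier ones, each is Gaussian with standard deviation at least $\eta\sqrt{n/\ell}$. So $\theta'-\zeta$ satisfies (3) with probability at most
$$\left(\frac{6\sigma}{\eta\sqrt{n/\ell}}\right)^r\le e^{O(n)}\epsilon^rn^{-r/4}.$$
There are at most $2^{\ell^2}=e^{O(n)}$ choices of $I$, and at most $e^{O(n)}\epsilon^{-2\ell}$ choices of the numbers $g_u,g'_v$. By (4) and (5),
$$\Pr\{\theta\in\Theta\}\le e^{O(n)}\,\epsilon^{\,r-2\ell}\,n^{-r/4}.$$

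For large $n$, the sum of this bound over all frames and all $j$ is at most $(\epsilon/n)^{r/5}$. Take $\delta=\min\{\delta_2/10,\ \mu/(16K)\}$. If $p$ is within $\epsilon$ of a factorization of width at most $\delta n$, then Lemmas 4.2 and 4.4 put $\theta$ in one of the sets $\Theta$. This has probability at most $(\epsilon/n)^{2\delta n}$, as required. □

Finally, we apply the results to the model of Gao and Culberson.

**Corollary 4.1.** *Fix $k\ge2$ and $\alpha>\ln2/(k\ln3-\ln(1+2^k))$. Let $f$ be drawn from $\mathcal F(n,\lfloor\alpha n\rfloor,k)$ with random tables. There is a $\delta>0$ such that, with probability tending to one, $\mathcal C$ has both of the following properties.*

1. *Almost surely, for every surjective encoding $\phi$, every exact factorization or Bayesian network for $p_f^\phi$ has $2^{\Omega(n)}$ entries.*
2. *Let $2^{-o(n)}\le\epsilon\le1/2$. The least $L$ for which an $L$-bit scheme achieves width $\delta n$ with error $\epsilon$, with probability at least $1/2$ over the tables, is $\Theta(n\log(n/\epsilon))$. The same order of $L$ already suffices for width $O(\log(n/\epsilon))$.*

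*Proof.* At these densities there is a $\gamma>0$ such that $\omega(f)\ge\gamma n$ with probability tending to one (Gao and Culberson, 2005, Theorem 4.4). Apply Theorems 4.1, 4.2 and 4.4. □

Any other linear lower bound on the treewidth can be used in this proof. For $k=2$, the result of Lee et al. (2012) extends the corollary to every $\alpha>1/2$.

## 5 Conclusions

For a generic additive function, the space that an exact FDA or BNA needs cannot be reduced by any encoding that reaches all solutions. For approximate factorizations of sparse functions with random tables and linear treewidth, a bijective encoding removes the exponential cost only if it carries, up to a constant factor, as many bits as the tables rounded to the working precision. At constant error, full knowledge of the interaction structure together with $o(\log n)$ bits of each table entry is not enough.

The lower bounds concern the representation of Boltzmann distributions, and an EDA may find an optimum without representing one. For redundant encodings, Theorem 4.2 concerns the distribution $p_f^\phi$ on genotypes, so it does not cover hidden-variable models that only have to produce the right distribution on phenotypes. The scheme of Theorem 4.1 saves space but not time, since decoding the all-zero genotype maximizes the rounded function.

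Theorems 4.3 and 4.4 are proved for factorizations only. Their counterparts for general Bayesian networks remain open, as does the case of table entries drawn from a discrete distribution.

## References

Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74:97–114.

Beretta, A., Battistin, C., de Mulatier, C., Mastromatteo, I., and Marsili, M. (2017). The stochastic complexity of spin models: Are pairwise models really simple? arXiv:1702.07549.

Birgé, L. (1987). On the risk of histograms for estimating decreasing densities. *Annals of Statistics*, 15:1013–1022.

Chickering, D. M., Heckerman, D., and Meek, C. (1997). A Bayesian approach to learning Bayesian networks with local structure. In *Proceedings of the Thirteenth Conference on Uncertainty in Artificial Intelligence*. Morgan Kaufmann.

Cotler, J. S., Penington, G. R., and Ranard, D. H. (2017). Locality from the spectrum. arXiv:1702.06142.

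Cucci, D., Malagò, L., and Matteucci, M. (2012). Variable transformations in estimation of distribution algorithms. In *Parallel Problem Solving from Nature XII*. Springer.

Erdős, P. (1964). On extremal problems of graphs and generalized graphs. *Israel Journal of Mathematics*, 2:183–190.

Gao, Y. (2012). Treewidth of Erdős–Rényi random graphs, random intersection graphs, and scale-free random graphs. *Discrete Applied Mathematics*, 160:566–578.

Gao, Y. and Culberson, J. (2005). Space complexity of estimation of distribution algorithms. *Evolutionary Computation*, 13(1):125–143.

Komarath, B., Pandey, A., and Rahul, C. S. (2020). Graph homomorphism polynomials: Algorithms and complexity. arXiv:2011.04778.

Lauritzen, S. L. (1996). *Graphical Models*. Oxford University Press.

Lee, C., Lee, J., and Oum, S. (2012). Rank-width of random graphs. *Journal of Graph Theory*, 70:339–347.

Liepins, G. E. and Vose, M. D. (1990). Representational issues in genetic optimization. *Journal of Experimental and Theoretical Artificial Intelligence*, 2:101–115.

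Mühlenbein, H., Mahnig, T., and Ochoa-Rodríguez, A. (1999). Schemata, distributions and graphical models in evolutionary optimization. *Journal of Heuristics*, 5:215–247.

Painsky, A., Rosset, S., and Feder, M. (2016). Large alphabet source coding using independent component analysis. arXiv:1607.07003.

Seymour, P. D. and Thomas, R. (1993). Graph searching and a min-max theorem for tree-width. *Journal of Combinatorial Theory, Series B*, 58:22–33.

Toussaint, M. (2005). Compact genetic codes as a search strategy of evolutionary processes. In *Foundations of Genetic Algorithms*, LNCS 3469. Springer.
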